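# Densities of the linear representations of a quasipolyhedral function and of its conjugate

Claude

*Autonomous unpublished manuscript*

Fajardo, López and Puente proved that conjugacy preserves the class of finite-valued, co-finite, quasipolyhedral functions. We show that the two representations so obtained cannot both be economical in high dimension. Let $f$ be such a function on $\mathbb R^n$ with $0\le f-\frac12\|\cdot\|^2\le\frac12$, and let $D$ and $D^*$ be the normalized densities of the affine pieces of $f$ and $f^*$. Either density can be made $O(n\log n)$, but for $n\ge3$ they satisfy $D^{-2/(n-2)}+(D^*)^{-2/(n-2)}\le1$. Under a constraint $D\le D_n$, where $18n\log n\le D_n=e^{o(n)}$, the infimum of $D^*$ is $(n/\log D_n)^{(1+o(1))n/2}$. The inequality also holds asymptotically for approximations of any co-finite $C^2$ function with positive definite Hessian. For $n=2$ we determine all the attainable finite pairs $(D,D^*)$.

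*Keywords:* Quasipolyhedral function; Conjugate function; Linear representations; Covering density; Voronoi vertices.

*Mathematics Subject Classification 2020:* 52A41; 52A27; 52C17; 90C34.

## 1. Introduction

This paper compares the number of affine minorants needed to represent a convex function with the number needed for its conjugate. We begin with the notions involved.

A convex function $f:\mathbb R^n\to\mathbb R$ is *quasipolyhedral* if every non-empty intersection of $\operatorname{epi}f$ with a polytope is a polytope. It is *co-finite* if its conjugate
$$f^*(u):=\sup\{\langle u,x\rangle-f(x),\ x\in\mathbb R^n\}$$
is finite-valued. Let $\mathcal Q_n$ be the class of functions with both properties. For $f\in\mathcal Q_n$, put
$$V(f):=\{v\in\mathbb R^n\mid (v,f(v))\text{ is an extreme point of }\operatorname{epi}f\}.$$
Fajardo, López and Puente [9, Section 5] proved that $f^*\in\mathcal Q_n$ and that, with $A(f):=V(f^*)$,
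$$f(x)=\max_{a\in A(f)}\{\langle a,x\rangle-f^*(a)\},\qquad f^*(u)=\max_{v\in V(f)}\{\langle u,v\rangle-f(v)\}.\tag{1}$$
We call the points of $A(f)$ the *slopes* of $f$, and those of $V(f)$ its *vertices*.

These results say nothing about the sizes of the two representations. In Example 5.1 of [9], a polygonal interpolation of a parabola, both are as sparse as the accuracy of the interpolation permits. Our aim is to find how much of this survives in $n$ variables.

The sets $A(f)$ and $V(f)$ are infinite, so we fix a scale and compare densities. The natural reference is the self-conjugate function $q:=\frac12\|\cdot\|^2$. Define
$$\mathcal G_n:=\{f\in\mathcal Q_n\mid q\le f\le q+\tfrac12\},$$
$$D(f):=\limsup_{R\to\infty}\frac{\operatorname{card}\{a\in A(f)\mid\|a\|\le R\}}{R^n},\qquad D^*(f):=D(f^*).$$
Every quasipolyhedral function at bounded distance from $q$ is brought into $\mathcal G_n$ by adding a constant and rescaling. The quantity to be estimated is
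$$\Psi_n(D):=\inf\{D^*(f)\mid f\in\mathcal G_n,\ D(f)\le D\}.$$
We prove that, for $n\ge2$ and $18n\log n\le D\le e^{n/2}$,
$$\tfrac12\,(L/4)^{n/2}\le\Psi_n(D)\le(2000\,L\log L)^{n/2},\qquad L:=\frac n{\log D}.\tag{2}$$
Thus a representation of $f$ with polynomial density forces a density of at least $n^{(1-o(1))n/2}$ for $f^*$, and this exponent is best possible.

Quasipolyhedral sets go back to Klee [16], and quasipolyhedral functions are studied further in [8]. Minimizing $D(f)$ alone is the problem of covering space by equal balls, whose connection with polyhedral approximation is classical [13]. The minimum lies between constant multiples of $n$ and $n\log n$ [6, 18]; see [4] for recent work. Lower bounds for approximation with one prescribed face number appear in [3, 12, 14]. In fixed dimension, all face numbers can have the optimal order in the error simultaneously [1], with constants depending on the dimension. Our results concern such constants.

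The closest joint bound that we know is the Figiel–Lindenstrauss–Milman inequality [11], whose tightness is examined in [17]. It bounds from below the product of the logarithms of the numbers of vertices and facets of a well-rounded polytope. When the approximation error tends to zero, it already follows from the separate bounds on the two numbers. Our lower bound combines its idea of counting on both sides of a duality with an observation of Elekes [7] (see also [2]). Our upper bound uses random coverings as in [18] and the standard computation for Poisson–Delaunay mosaics [19, Section 10.2]. To our knowledge, the trade-off (2) is new.

Section 2 collects the facts that we need. Section 3 contains the lower bound, for $q$ and for other smooth functions. Section 4 constructs the functions that complete the proof of (2). Section 5 describes the attainable pairs of densities in the plane.

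## 2. Preliminaries

We write $B(x,r)$ for the closed Euclidean ball and $\kappa_n$ for the volume of $B(0,1)\subset\mathbb R^n$. Logarithms are natural. Stirling's formula gives
$$c_k:=\kappa_k\Big(\frac k{2\pi e}\Big)^{k/2}=\frac{e^{-\vartheta_k/(6k)}}{\sqrt{\pi k}},\qquad 0<\vartheta_k<1.\tag{3}$$
Hence $c_k\le1$ for all $k$, and $c_k\ge1/(2\sqrt k)$ for $k\ge2$.

Besides (1), we use the following results from [9].

- **(a)** A supremum of affine functions is quasipolyhedral if it is attained at every point and only finitely many of the functions are active on each compact set (Proposition 4.2).
- **(b)** If $f\in\mathcal Q_n$, then $v\in V(f)$ if and only if $\dim\partial f(v)=n$ (Proposition 4.3).
- **(c)** If $f\in\mathcal Q_n$, then every $\partial f^*(u)$ is a polytope whose extreme points belong to $V(f)$, and every bounded subset of $V(f)$ is finite (proofs of Proposition 5.2 and Lemma 5.2).

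The *cell* of a slope $a\in A(f)$ is
$$P_a:=\partial f^*(a)=\{x\in\mathbb R^n\mid f(x)+f^*(a)=\langle a,x\rangle\}.$$
By (1), (b) and (c), the cells are $n$-dimensional polytopes that cover $\mathbb R^n$. Their interiors are disjoint, since $\nabla f=a$ on $\operatorname{int}P_a$.

A representation of $f$ that is locally Farkas–Minkowski satisfies $\partial f(x)=\operatorname{conv}\{a_t,\ t\in T(x)\}$, where $a_t$ runs over the gradients of the active minorants [9, Proposition 3.2]. Taking $x\in\operatorname{int}P_a$, we see that it must use every slope $a$. So our lower bounds apply to all such representations, including the locally polyhedral and the Farkas–Minkowski ones.

If $f\in\mathcal G_n$, then $q-\frac12\le f^*\le q$. Therefore
$$f\mapsto f^*+\tfrac12\tag{4}$$
is an involution of $\mathcal G_n$ that exchanges $D$ and $D^*$. For $x\in P_a$ we have
$$\tfrac12\|x-a\|^2=\big(q(x)-f(x)\big)+\big(q(a)-f^*(a)\big)\le\tfrac12,$$
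so that
$$P_a\subset B(a,1)\quad\text{for all }a\in A(f).\tag{5}$$

Conversely, let $A\subset\mathbb R^n$ be a *covering set*: it has finitely many points in each bounded set, and the unit balls centred at its points cover $\mathbb R^n$. By (a), the function
$$f_A(x):=\max_{a\in A}\{\langle a,x\rangle-q(a)\}+\tfrac12=q(x)+\tfrac12\big(1-\operatorname{dist}(x,A)^2\big)$$
belongs to $\mathcal G_n$. Its set of slopes is $A$, and its cells are the Voronoi cells of $A$. By (b), $v\in V(f_A)$ if and only if the points of $A$ nearest to $v$ affinely span $\mathbb R^n$.

**Definition 2.1** *A function $f\in\mathcal G_n$ is of periodic type if each of $A(f)$ and $V(f)$ is invariant under a lattice of full rank.*

In that case $D(f)$ and $D^*(f)$ are $\kappa_n$ times the numbers of slopes and of vertices per unit volume.

**Example 2.1** The function $f_0$ in [9, Example 5.1] satisfies $2f_0(x/2)=f_{2\mathbb Z+1}(x)$. The slopes of $f_{2\mathbb Z+1}$ are the odd integers and its vertices are the even integers. Hence $D=D^*=1$, the least values allowed by (4) and (5).

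## 3. Lower bounds for the pair of densities

For a finite-valued co-finite convex function $\varphi$, put
$$s(y,w):=\varphi(y)+\varphi^*(w)-\langle w,y\rangle\ge0.$$
The inequality $s(y,w)\le\delta$ means that $w$ is a $\delta$-subgradient of $\varphi$ at $y$. The next lemma shows that a slope and a vertex of an approximating function have to share a single error allowance.

**Lemma 3.1** *Let $f\in\mathcal Q_n$ satisfy $\varphi\le f\le\varphi+\varepsilon$. For every $x\in\mathbb R^n$ and $u\in\partial\varphi(x)$ there are $a\in A(f)$ and $v\in V(f)$ such that*
$$s(x,a)+s(v,u)\le\varepsilon.$$

*Proof.* Choose $a\in A(f)$ with $x\in P_a$. Let $v$ be an extreme point of $P_a$ at which $\langle u-a,\cdot\rangle$ attains its maximum over $P_a$. Then $v\in V(f)$ by (c), and $\langle u-a,x-v\rangle\le0$.

Since $\varphi^*\le f^*+\varepsilon$ and $f(v)+f^*(a)=\langle a,v\rangle$,
$$s(v,a)=\big(\varphi(v)-f(v)\big)+\big(\varphi^*(a)-f^*(a)\big)\le\varepsilon.$$
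Moreover $s(x,u)=0$. The conclusion follows from the identity
$$s(x,a)+s(v,u)=s(v,a)+s(x,u)+\langle u-a,x-v\rangle.\qquad\blacksquare$$

**Proposition 3.1** *Let $f\in\mathcal G_n$ have finite densities $D=D(f)$ and $D^*=D^*(f)$. Then*
$$D\,t^n+D^*(1-t^2)^{n/2}\ge1\quad\text{for all }t\in[0,1].\tag{6}$$
*If $n\ge3$, then*
$$D^{-2/(n-2)}+(D^*)^{-2/(n-2)}\le1.\tag{7}$$

*Proof.* Apply Lemma 3.1 with $\varphi=q$, $\varepsilon=\frac12$ and $u=x$. For each $x$ we obtain a slope $a$ and a vertex $v$ with
$$\|x-a\|^2+\|x-v\|^2\le1.$$
Thus $B(0,R)$ is covered by the balls $B(a,t)$ and $B(v,\sqrt{1-t^2})$, where $a$ and $v$ range over the slopes and vertices in $B(0,R+1)$. Comparing volumes and letting $R\to\infty$ gives (6). In particular, $D,D^*\ge1$.

For $n\ge3$, put $p:=2/(n-2)$ and $S:=D^{-p}+(D^*)^{-p}$, and take $t^2=D^{-p}/S$. Since $pn/2=1+p$, the left-hand side of (6) equals $S^{1-n/2}$. Hence $S\le1$. ■

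**Corollary 3.1** *Under the assumptions of Proposition 3.1,*
$$D^*\ge\frac12\Big(\frac n{2\log(2D)}\Big)^{n/2}.\tag{8}$$
*If $n\ge3$, then also $D\,D^*\ge2^{n-2}$.*

*Proof.* For (8), take $t=(2D)^{-1/n}$ in (6) and use $1-t^2\le2\log(2D)/n$. The second assertion follows from (7) and the inequality between the arithmetic and geometric means. ■

**Remark 3.1** Applied to $f_A$, inequality (8) shows that a covering of $\mathbb R^n$ by unit balls with density $n^{O(1)}$ has at least $n^{(1-o(1))n/2}$ Voronoi vertices per ball. For centres in general position this follows from the volume of a simplex inscribed in a ball. Here no general position is assumed, and the covering need not be periodic.

The same obstruction is present for every smooth function with positive definite Hessian.

**Proposition 3.2** *Let $\varphi:\mathbb R^n\to\mathbb R$ be co-finite and of class $C^2$, with Hessian $H(x)$ positive definite at every point. Let $\Omega$ be a non-empty bounded open set, and let $\mu$ be the measure with density $\sqrt{\det H}$. Suppose that $f_j\in\mathcal Q_n$ and $\varphi\le f_j\le\varphi+\varepsilon_j$, where $0<\varepsilon_j\to0$. If the numbers*
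$$D:=\limsup_{j\to\infty}\frac{\kappa_n(2\varepsilon_j)^{n/2}}{\mu(\Omega)}\operatorname{card}\big(A(f_j)\cap\nabla\varphi(\Omega)\big),$$
$$D^*:=\limsup_{j\to\infty}\frac{\kappa_n(2\varepsilon_j)^{n/2}}{\mu(\Omega)}\operatorname{card}\big(V(f_j)\cap\Omega\big)$$
*are finite, then they satisfy (6) and (8), and also (7) when $n\ge3$.*

*Proof.* It is enough to prove (6). The map $\nabla\varphi$ is a bijection of $\mathbb R^n$, because $\varphi$ is co-finite and strictly convex. Put
$$\beta(y,z):=s(y,\nabla\varphi(z))=\int_0^1(1-\tau)\big\langle H(z+\tau(y-z))(y-z),\,y-z\big\rangle\,d\tau.$$

Fix a non-empty compact set $K\subset\Omega$ and $\eta\in(0,1)$. Choose $\rho>0$ such that $K+B(0,\rho)\subset\Omega$ and
$$(1-\eta)H(z)\preceq H(y)\preceq(1+\eta)H(z)$$
whenever $y,z\in\Omega$ and $\|y-z\|\le\rho$.

For a unit vector $d$, the functions $\tau\mapsto\beta(x,x+\tau d)$ and $\tau\mapsto\beta(x+\tau d,x)$ are increasing on $\tau>0$. Indeed, their derivatives are $\tau\langle H(x+\tau d)d,d\rangle$ and $\langle\nabla\varphi(x+\tau d)-\nabla\varphi(x),d\rangle$. At $\tau=\rho$ both functions have a positive minimum over $x\in K$ and $\|d\|=1$.

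It follows that, for all large $j$, all $0\le\delta\le\varepsilon_j$ and all $z\in\mathbb R^n$, the sets
$$\{x\in K\mid\beta(x,z)\le\delta\},\qquad\{x\in K\mid\beta(z,x)\le\delta\}\tag{9}$$
lie in $B(z,\rho)$. They are therefore empty unless $z\in\Omega$. If $z\in\Omega$, the integral formula places them in the ellipsoid
$$\{x\mid(1-\eta)\langle H(z)(x-z),x-z\rangle\le2\delta\}.$$
On these sets the density of $\mu$ is at most $(1+\eta)^{n/2}\sqrt{\det H(z)}$. So each has measure at most
$$\Big(\frac{1+\eta}{1-\eta}\Big)^{n/2}\kappa_n(2\delta)^{n/2}.$$

By Lemma 3.1, $K$ is covered by the sets of the first kind in (9) with $\nabla\varphi(z)\in A(f_j)$ and $\delta=t^2\varepsilon_j$, together with those of the second kind with $z\in V(f_j)$ and $\delta=(1-t^2)\varepsilon_j$. Letting $j\to\infty$, we get
$$\mu(K)\le\Big(\frac{1+\eta}{1-\eta}\Big)^{n/2}\mu(\Omega)\big(Dt^n+D^*(1-t^2)^{n/2}\big).$$
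Now let $\eta\to0$ and let $K$ exhaust $\Omega$. ■

## 4. Separable sums. Sharpness of the lower bound

We first construct a function with very few slopes and a controlled number of vertices. Sums of such functions in separate groups of variables will give the intermediate cases.

We need the spherical Blaschke–Petkantschin formula [19, Theorem 7.3.1]. It states that the substitution $x_i=z+ru_i$, $i=0,\dots,k$, with $z\in\mathbb R^k$, $r>0$ and unit vectors $u_i$, transforms Lebesgue measure on $(\mathbb R^k)^{k+1}$ into
$$k!\,\Delta(u_0,\dots,u_k)\,r^{k^2-1}\,dz\,dr\,du_0\cdots du_k.\tag{10}$$
Here $\Delta$ is the volume of the simplex with vertices $u_i$, and $du_i$ is surface measure, of total mass $k\kappa_k$.

Apply Hadamard's inequality to the columns of the matrix with rows $(1,u_i)$. The first column has norm $\sqrt{k+1}$, and the squared norms of the other $k$ columns add up to $k+1$. Thus
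$$k!\,\Delta\le\sqrt{k+1}\,\Big(\frac{k+1}k\Big)^{k/2}\le\sqrt{e(k+1)}.\tag{11}$$

**Lemma 4.1** *For every $k\ge2$ there is a function $g\in\mathcal G_k$ of periodic type with*
$$D(g)\le18k\log k,\qquad D^*(g)\le(2\pi ek)^{k/2}D(g).$$

*Proof.* Put $\lambda:=\kappa_k4^{-k}\le2^{-k}$, and choose an integer $N$ with
$$17k\log k\le N\lambda\le18k\log k.$$
Let $X_1,\dots,X_N$ be independent and uniformly distributed in $[0,4)^k$, and let $A:=\{X_1,\dots,X_N\}+4\mathbb Z^k$. A given ball of radius $r\le1$ meets $X_i+4\mathbb Z^k$ with probability $\lambda r^k$.

We first estimate the probability that $A$ is not a covering set. Let $M:=\lceil2k^{3/2}\rceil\le3k^{3/2}$. Every point of $\mathbb R^k$ is within distance $1/k$ of the grid $(4/M)\mathbb Z^k$. Since $(1-1/k)^k\ge\frac14$, a given grid point is farther than $1-1/k$ from $A$ with probability at most $e^{-N\lambda/4}$. There are $M^k$ grid points modulo $4\mathbb Z^k$, so the probability in question is at most
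$$M^ke^{-N\lambda/4}\le(3k^{-11/4})^k<\tfrac14.$$

Next we count vertices. Call a set of $k+1$ affinely independent points of $A$ *admissible* if its circumscribed ball has radius $r\le1$ and has no point of $A$ in its interior. Let $Y$ be the number of admissible sets modulo translations by $4\mathbb Z^k$.

An admissible set has diameter at most $2$, so its points come from distinct indices. Translate it so that the point of least index lies in $[0,4)^k$, and sum over the translates of the other $k$ points. This gives
$$\mathbb EY\le\binom N{k+1}4^{-k(k+1)}\int_{[0,4)^k}\int_{(\mathbb R^k)^k}\mathbf 1_{\{r\le1\}}(1-\lambda r^k)^{N-k-1}\,dx_1\cdots dx_k\,dx_0,$$
where $r$ is the circumradius of $x_0,\dots,x_k$. Use (10) and (11). The integration in $z$ contributes $4^k$, and the substitution $w=\lambda r^k$ yields
$$\mathbb EY\le\binom N{k+1}4^{-k^2}\sqrt{e(k+1)}\,(k\kappa_k)^{k+1}\,\frac1{k\lambda^k}\int_0^1w^{k-1}(1-w)^{N-k-1}\,dw.$$
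The product of the binomial coefficient and the last integral is $N/(k(k+1))$. Hence
$$\mathbb EY\le N\kappa_kk^{k-1}\sqrt{\frac e{k+1}}\le\tfrac12N\kappa_kk^k\le\tfrac12N(2\pi ek)^{k/2},$$
where the last step uses $c_k\le1$.

By Markov's inequality, $Y\le N(2\pi ek)^{k/2}$ with probability at least $\frac12$. So there is an outcome in which this bound holds, the $X_i$ are distinct, and $A$ is a covering set. Take $g:=f_A$. Each vertex of $g$ is the circumcentre of an admissible set. Therefore $D(g)=N\lambda$ and $D^*(g)\le Y\lambda$. ■

**Lemma 4.2** *Let $g_j\in\mathcal G_{k_j}$, $j=1,\dots,m$, be of periodic type. Put $n:=k_1+\dots+k_m$ and $w_j:=k_j/n$, and define*
$$f(x_1,\dots,x_m):=\sum_{j=1}^mw_j\,g_j\big(x_j/\sqrt{w_j}\big),\qquad x_j\in\mathbb R^{k_j}.$$
*Then $f\in\mathcal G_n$ is of periodic type, and*
$$D(f)=c_n\prod_{j=1}^m\frac{D(g_j)}{c_{k_j}},\qquad D^*(f)=c_n\prod_{j=1}^m\frac{D^*(g_j)}{c_{k_j}}.$$

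*Proof.* The function $f$ is quasipolyhedral by (a). Since $\sum w_j=1$, we have $q\le f\le q+\frac12$. Moreover,
$$f^*(u_1,\dots,u_m)=\sum_jw_j\,g_j^*\big(u_j/\sqrt{w_j}\big).$$
The subdifferential of a separable sum is the product of the subdifferentials. So (b) gives
$$V(f)=\prod_j\sqrt{w_j}\,V(g_j),\qquad A(f)=\prod_j\sqrt{w_j}\,A(g_j).$$
Counting points per unit volume, we obtain
$$D(f)=\kappa_n\prod_j\Big(\frac n{k_j}\Big)^{k_j/2}\frac{D(g_j)}{\kappa_{k_j}}.$$
By the definition (3) of $c_k$, this is the first formula. The second is obtained in the same way. ■

**Proposition 4.1** *Let $n\ge2$ and $18n\log n\le D\le e^{n/2}$, and put $L:=n/\log D$. Then*
$$\tfrac12\,(L/4)^{n/2}\le\Psi_n(D)\le(2000\,L\log L)^{n/2}.$$
*The upper bound is achieved by a function of periodic type.*

*Proof.* The lower bound follows from (8), since $\log(2D)\le2\log D$.

For the upper bound, note that $L\ge2$ and put $k:=\lceil20L\log L\rceil$. Then $28\le k\le21L\log L$. The function $(\log t)/t$ decreases for $t\ge e$, and $3\log(20L\log L)\le20\log L$ for $L\ge2$. Hence
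$$\frac{3\log t}t\le\frac1L\quad\text{for all }t\ge k.\tag{12}$$

*Case 1.* Suppose that $k>n$. The function $g$ of Lemma 4.1 in dimension $n$ has $D(g)\le D$ and
$$D^*(g)\le(2\pi en)^{n/2}e^{n/2}\le(4\pi e^2k)^{n/2}.$$

*Case 2.* Suppose that $k\le n$. Write $n=k_1+\dots+k_m$ with $k\le k_j<2k$. Take $g_j\in\mathcal G_{k_j}$ from Lemma 4.1, and form $f$ as in Lemma 4.2. We have $36\log t\le t^{3/2}$ for $t\ge28$, so (3) and (12) give
$$D(f)\le\prod_j36\,k_j^{3/2}\log k_j\le\prod_jk_j^3\le\prod_je^{k_j/L}=D.$$
Furthermore,
$$D^*(f)\le D(f)\prod_j(2\pi ek_j)^{k_j/2}\le e^{n/2}(4\pi ek)^{n/2}=(4\pi e^2k)^{n/2}.$$

In both cases the proof is completed by $4\pi e^2k\le2000\,L\log L$. ■

**Corollary 4.1** *If $18n\log n\le D_n=e^{o(n)}$, then*
$$\Psi_n(D_n)=\Big(\frac n{\log D_n}\Big)^{(1+o(1))n/2}\qquad(n\to\infty).$$
*In particular, $\Psi_n(18n\log n)=n^{(1+o(1))n/2}$, and $\Psi_n(e^{n^\gamma})=n^{(1-\gamma+o(1))n/2}$ for each fixed $\gamma\in(0,1)$.*

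*Proof.* Here $L\to\infty$, so both bounds in Proposition 4.1 have logarithm $(1+o(1))\frac n2\log L$. ■

When the two densities are required to be equal, they can both be kept exponential.

**Example 4.1** The sum of $n$ copies of the function in Example 2.1, formed as in Lemma 4.2, has
$$D=D^*=c_n(\pi e/2)^{n/2},\qquad(\pi e/2)^{1/2}=2.066\ldots$$
This is not optimal in high dimension. The lattice $E_6$ has covolume $\sqrt3$ and covering radius $2/\sqrt3$, and its Voronoi vertices form two cosets of $E_6$ [5, Chapters 4 and 21]. So for $A=\frac{\sqrt3}2E_6$ the function $f_A$ has $\nu:=64/(27\sqrt3)$ slopes and $2\nu$ vertices per unit volume. If $12$ divides $n$, apply Lemma 4.2 to $n/12$ copies of $f_A$ and $n/12$ copies of $f_A^*+\frac12$. The result has
$$D=D^*=c_n(2\nu^2)^{n/12}(\pi e/3)^{n/2}<1.884^n.$$

**Remark 4.1** Two gaps remain. The bounds in Proposition 4.1 differ by a factor of the form $(C\log L)^{n/2}$, and we do not know whether the logarithm can be removed. For multiples $n$ of $12$, Corollary 3.1 and Example 4.1 place $\inf_{f\in\mathcal G_n}\max\{D(f),D^*(f)\}$ between $2^{n/2-1}$ and $1.884^n$. We have not determined its exponential rate.

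## 5. Quasipolyhedral functions of two variables

In the plane the problem has an exact solution. The necessity part below follows the method of L. Fejes Tóth [10], which combines an angle count with the areas of regular polygons.

**Proposition 5.1** *A pair $(D,D^*)$ of real numbers equals $(D(f),D^*(f))$ for some $f\in\mathcal G_2$ if and only if*
$$D\le2D^*,\qquad(3\sqrt3-4)D+(8-3\sqrt3)D^*\ge2\pi,\tag{13}$$
*and*
$$D^*\le2D,\qquad(3\sqrt3-4)D^*+(8-3\sqrt3)D\ge2\pi.\tag{14}$$

*Proof.* Let $f\in\mathcal G_2$ have finite densities. By the involution (4), it is enough to establish (13).

Let $F(R)$ and $W(R)$ be the numbers of slopes and of vertices in $B(0,R)$. Consider the $F(R)$ cells whose slopes lie in $B(0,R)$, and let $k_i\ge3$ be their numbers of sides. By (5), these cells cover $B(0,R-1)$ and have their vertices in $B(0,R+1)$. The angles at any one vertex add up to at most $2\pi$. Therefore
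$$F(R)\le\sum_i(k_i-2)\le2W(R+1),\tag{15}$$
which gives $D\le2D^*$.

A convex $k$-gon contained in a unit disc has area at most $\alpha_k:=\frac k2\sin\frac{2\pi}k$. We claim that
$$\alpha_k\le(2\alpha_3-2)+(k-2)(2-\alpha_3)\quad\text{for all }k\ge3,$$
where $\alpha_3=3\sqrt3/4$. Equality holds for $k=3,4$. For $k=5$ the left-hand side is less than $2.4$ and the right-hand side exceeds $2.7$. For $k\ge6$ the right-hand side exceeds $\pi$. Summing over the cells and using (5) and (15), we get
$$\pi(R-1)^2\le(2\alpha_3-2)F(R)+2(2-\alpha_3)W(R+1).$$
Both coefficients are positive. Dividing by $R^2$ and letting $R\to\infty$ gives the second inequality in (13).

Conversely, suppose that (13) and (14) hold. By (4), we may assume that $D\le D^*$. Let $A_1$ and $A_2$ be the triangular and the square lattice, each scaled to have covering radius $1$. The pairs of densities of $f_{A_1}$ and $f_{A_2}$ are
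$$p_1=\Big(\frac{2\pi}{3\sqrt3},\frac{4\pi}{3\sqrt3}\Big),\qquad p_2=\Big(\frac\pi2,\frac\pi2\Big).$$
They lie on the rays $D^*=2D$ and $D^*=D$, respectively, and both give equality in the second inequality of (14). Hence
$$(D,D^*)=\lambda\big(\tau p_1+(1-\tau)p_2\big)\quad\text{for some }\lambda\ge1,\ \tau\in[0,1].$$

Divide the plane into two sectors $S_1$ and $S_2$ with apex $0$ and angles $2\pi\tau$ and $2\pi(1-\tau)$. Define
$$A:=\bigcup_{i=1,2}A_i\cap\big(S_i+B(0,1)\big).$$
This is a covering set. If $x\in S_i$ is at distance greater than $2$ from the other sector, then $A\cap B(x,1)=A_i\cap B(x,1)$. Such a point is a slope, or a vertex, of $f_A$ exactly when it is one of $f_{A_i}$.

The number of points of $A$ in a unit disc is uniformly bounded. So is the number of vertices of $f_A$, since each vertex is the circumcentre of three points of $A$ within distance $1$ of it. The strips along the boundary rays therefore contribute only $O(R)$ slopes and vertices in $B(0,R)$. Thus $f_A$ has the pair of densities $\tau p_1+(1-\tau)p_2$.

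Finally, $\lambda^{-1/2}A$ is again a covering set, and passing to it multiplies both densities by $\lambda$. ■

**Corollary 5.1** *Every $f\in\mathcal G_2$ satisfies $D(f)+D^*(f)\ge\pi$. Equality holds for the sum of two copies of the function in Example 2.1, formed as in Lemma 4.2.*

*Proof.* We may assume that both densities are finite. Add the second inequalities in (13) and (14). The stated function is $f_A$ for a translate $A$ of the square lattice $A_2$, so its pair of densities is $p_2$. ■

**Remark 5.1** The two inequalities in (14) together imply $D\ge2\pi/\sqrt{27}$, which is Kershner's bound for coverings by equal discs [15]. Corollary 5.1 shows that Example 5.1 of [9] still yields the best joint representation in two variables, in the sense of minimizing $D+D^*$. By Example 4.1, it fails to do so by an exponential factor when $n$ is a large multiple of $12$.
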